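# Sensory Coverage with Non-Overlapping Sensing Regions: A Turning Angle Proof of the 10/3 Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile robot in an obstacle free plane must pass within range $r$ of $n$ targets whose circular sensing regions do not overlap. Fourney, Burdick and Rimon order the targets by Hoogeveen's algorithm and then place the sensing nodes by convex optimization. Their main result states that the resulting path has length at most $\frac{10}{3}(1+\delta(n))\,l_{opt}$, where $\delta(n)\to0$. This paper gives a short and complete proof, for the same algorithm, of the sharper bound $\frac{10}{3}l_{opt}+0.4r$. The targets are split into two chains, one on each side of a shortest path, and the turning of the path cancels when the chain lengths are added. No worst case target arrangement has to be found. An appendix shows that the arrangement used in the original argument is not the worst case.

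## I. Introduction

In multi-target sensory coverage, a robot seeks a short route from which a sensor of range $r$ can observe every target. A practical method first orders the targets as though the robot had to reach each one. It then shortens the route by moving each stop within sensing range of its target.

How much can be lost by ignoring the sensor range in the first stage? For non-overlapping sensing regions, Fourney, Burdick and Rimon [5, Proposition 2] bound the approximation ratio by a quantity that tends to $10/3$. That bound is the subject of this paper. Their separate bounds for overlapping regions and for obstacles are not considered.

**Related work:** Dumitrescu and Mitchell [4] use an area argument to show that the best closed tour through the centers of disjoint equal discs is asymptotically within a factor $1+8/\pi$ of the best tour that meets the discs. Bercea [1] lowers this factor to $3.53$. Both constants exceed $10/3$ even before Hoogeveen's factor $5/3$ [8] is applied.

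The argument in [5] multiplies $5/3$ by a bound of $2+o(1)$ on $l_{TSP}/l_{opt}$, where $l_{TSP}$ is the length of the shortest path through the targets themselves. The bound is read off from a two-row packing. This packing is argued to be extremal by a Karush–Kuhn–Tucker case analysis for a few targets, followed by a sketched induction. However, Molnár's alternating triangle packing (see Füredi [6]) has a ratio above $2.006$ for large $n$, so that route cannot be completed. We know of no other proof of the $10/3$ bound.

Our proof uses Christofides' bound of a matching by half a closed tour [2], and Hopf's secant argument for the turning of a simple curve [9]. Its geometric model is the estimate of Sz.-Nagy [13] and Hartman [7] for the length of parallel curves. The closest earlier work is by Dietze, Kachmar and Lotoreichik [3]. They cover the inner parallel curve at distance $t$ from a smooth Jordan curve of length $L$ by one closed curve of length at most $L-2\pi t$, using an inequality for simple arcs between two discs. Lemma 2 is an inequality of this kind for arcs that may cut through the discs. The function $f$ used there describes a taut string unwinding from a circle, a construction familiar from search problems [10].

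**Paper contributions and format:** The paper bounds the spanning tree and the matching in Hoogeveen's algorithm directly by $l_{opt}$. Both bounds come from one inequality, summed along two chains of targets. All length estimates are proved in full, and outside results are needed only for the running time.

Section II states the problem and the algorithm. Section III bounds tours and spanning trees of the targets near a simple arc. Section IV derives the path length bound. The appendix, which the proof does not use, checks the packing example.

## II. Formulation of the Coverage Problem and Its Algorithm

The targets $T_1,\dots,T_n\in\mathbb R^2$ satisfy $\|T_i-T_j\|\ge 2r$ for $i\ne j$. This non-overlap condition is the standing assumption for this problem in [5]. The *sensing region* $R(x)$ of a target $x$ is the closed disc of radius $r$ about $x$.

**The coverage problem:** Find a shortest path that starts at $T_1$, meets every sensing region, and ends in $R(T_n)$. Its length is denoted $l_{opt}$.

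**The two-stage algorithm** ([5, Algorithm 2]):

1. Compute a minimum spanning tree of the targets. Call a degree *wrong* if it is even at $T_1$ or $T_n$, or odd at any other target. The number of wrong degrees is even. Add a minimum perfect matching on those targets, and shortcut an Eulerian path from $T_1$ to $T_n$ to obtain a visiting order.
2. For this order, minimize the length of the polygonal path through sensing nodes $S_i\in R(T_i)$, with $S_1=T_1$.

Ties may be broken in any way, and the convex program in stage 2 need only be solved to within $0.01r$. The output length is denoted $l_{alg}$.

Except in the statement of Proposition 5, units are chosen so that $r=1$. We write $|\sigma|$ for the length of a path $\sigma$. For a finite set $X$, the lengths of a minimum spanning tree and of a shortest closed tour are $\operatorname{mst}(X)$ and $\operatorname{tour}(X)$.

## III. Tour and Spanning Tree Bounds Along a Simple Arc

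This section first bounds the distance between two targets, then sums the bound along an arc. Throughout the section, distinct targets are *more* than $2$ apart.

**Turning angles:** The *turning* $\Theta(\tau)$ of a simple polygonal path $\tau$ is the sum of its signed turning angles, each in $(-\pi,\pi)$. Reversing or reflecting the path changes the sign of $\Theta$.

Attach a segment or ray to $\tau$ at an interior point, so that it meets $\tau$ nowhere else. Let $\tau_1$ follow $\tau$ to that point and leave along the attachment. Let $\tau_2$ arrive along the attachment and follow the rest of $\tau$. Then

$$\Theta(\tau_1)+\Theta(\tau_2)=\Theta(\tau)\pm\pi. \tag{1}$$

Indeed, only three angles at the junction contribute to $\Theta(\tau_1)+\Theta(\tau_2)-\Theta(\tau)$. Their signed sum is an odd multiple of $\pi$ of absolute value less than $3\pi$. The sign in (1) records whether the attachment is on the left or the right.

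**Lemma 1** (after Hopf [9]). *If a simple polygonal path starts at $a$ and ends with an infinite ray, its turning equals the total change of $\arg(z-a)$ along it.*

**Proof:** Stop the path at a point $c$ on the ray and parametrize it as $z(t)$, $0\le t\le1$. By simplicity, $\arg(z(t)-z(u))$ has a continuous branch $F(u,t)$ on the convex set $0\le u<t\le 1$. Near the diagonal, $F$ is constant along each edge and changes by the turning angle across each vertex. The turning is therefore

$$F(1^-,1)-F(0,0^+)=[F(0,1)-F(0,0^+)]+[F(1^-,1)-F(0,1)].$$

The brackets are the changes of $\arg(z-a)$ and of $\arg(c-z)$ along the path. The second tends to zero as $c$ recedes along the ray. $\square$

**The distance between two targets:** Define

$$f(\rho)=\max_{0\le\psi\le\pi}(\rho\sin\psi-\psi).$$

For $0\le\rho\le1$ we have $f(\rho)=0$. For $\rho\ge1$ we have $f(\rho)=\sqrt{\rho^2-1}-\arccos(1/\rho)$, so $f'(\rho)=\sqrt{1-\rho^{-2}}$.

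For a target $x$, put $\theta_x(z)=\arg(z-x)$ and $f_x(z)=f(\|z-x\|)$. At distance $\rho\ge1$ from $x$, their gradients are orthogonal, with norms $1/\rho$ and $\sqrt{1-\rho^{-2}}$. Hence, with $d\ell$ denoting arc length,

$$|d\theta_x\pm df_x|\le d\ell\quad\text{outside the interior of }R(x). \tag{2}$$

**Lemma 2.** *Let $a\ne b$ be targets and let $s\in\{1,-1\}$. Let $\tau$ be a simple polygonal path made of a segment $[a,A]\subset R(a)$, an arc from $A$ to $B$, and a segment $[B,b]\subset R(b)$, where $A\ne a$ and $B\ne b$. Then the arc contains a point $Q$ at equal distance $\rho$ from $a$ and $b$, and there is $\psi\in(0,\pi)$ with $\|a-b\|=2\rho\sin\psi$, such that*

$$\|a-b\|\le 2f(\rho)+2\psi\le\int_A^Q(s\,d\theta_a+df_a)+\int_Q^B(s\,d\theta_b-df_b)+\pi-s\,\Theta(\tau). \tag{3}$$

**Proof:** By reflection, assume $s=1$. Rotate the plane so that $b$ lies directly to the right of $a$. The perpendicular bisector of $ab$ strictly separates the two discs. Let $Q$ be the lowest point of the arc on this bisector. The downward ray from $Q$ meets $\tau$ only at $Q$.

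Let $\psi$ be the angle between $Q-a$ and the downward direction. Then $\|a-b\|=2\rho\sin\psi$, and the first inequality follows from the definition of $f$.

Along the ray, $\theta_a$ decreases by $\psi$ and $\theta_b$ increases by $\psi$. Use the ray as the attachment in (1). Lemma 1, applied to $\tau_1$ and to the reverse of $\tau_2$, gives

$$\Theta(\tau_1)=\int_A^Q d\theta_a-\psi,\qquad \Theta(\tau_2)=\int_Q^B d\theta_b-\psi.$$

By (1), their sum is at least $\Theta(\tau)-\pi$. Since $\int_A^Q df_a=-\int_Q^B df_b=f(\rho)$, the second inequality follows. $\square$

**Summing along two chains:** Call a simple polygonal arc $\sigma$ *admissible* if it contains no target and none of its vertices, endpoints included, is interior to a sensing region. Let $X(\sigma)$ be the set of targets whose regions meet $\sigma$.

An admissible arc crosses the interiors of the regions along full *chords*, possibly several for one region. A chord that subtends an angle $2\beta$ at its target has length $2\sin\beta$, where $0<\beta<\pi/2$. Call it *shallow* if $\beta\le\frac{11}{9}\sin\beta$, and *deep* otherwise. Put

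$$K=2\pi-2.38<3.904.$$

**Lemma 3.** *Let $\sigma$ be admissible, with $X(\sigma)$ nonempty. Then*

$$\operatorname{tour}(X(\sigma))\le2|\sigma|+2\sum_{\text{chords}}(\beta-\sin\beta)+2\pi. \tag{4}$$

*If all chords of $\sigma$ are shallow, then also*

$$\operatorname{mst}(X(\sigma))\le\tfrac{20}{9}|\sigma|+K. \tag{5}$$

**Proof:** We may assume that $X(\sigma)$ has $k\ge2$ elements. Join each one by a segment to a nearest point of $\sigma$, called its *foot*. These segments lie in disjoint discs and meet $\sigma$ only at their feet. List the targets as $x_1,\dots,x_k$ in the order of their feet.

Let $\sigma'$ be the part of $\sigma$ between the first and last feet. Let $\tau$ be the simple path from $x_1$ to $x_k$ formed by $\sigma'$ and the first and last segments. Each other segment is an attachment to $\tau$, so (1) gives its target a sign.

For $s=\pm1$, *chain $s$* consists of $x_1$, the intermediate targets of sign $s$ in order, and $x_k$. The two chains together form a closed tour of $X(\sigma)$.

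Apply Lemma 2 with sign $s$ to each edge $e=ab$ of chain $s$. Use the path $\tau_e$ that runs from $a$ to its foot, along $\sigma'$ to the foot of $b$, and then to $b$. If the chain has $q$ edges, (1) gives $\sum_e\Theta(\tau_e)=\Theta(\tau)+s(q-1)\pi$. Hence

$$\sum_e\bigl(\pi-s\,\Theta(\tau_e)\bigr)=\pi-s\,\Theta(\tau).$$

The turning of $\tau$ thus cancels when the two chains are added:

$$\sum_{e\text{ in both chains}}\bigl(2f(\rho_e)+2\psi_e\bigr)\le\int_{\sigma'}\omega+2\pi. \tag{6}$$

Here $\omega$ is the sum of two integrands from (3), one for each chain. At any point of $\sigma'$, the integrand of chain $s$ is $s\,d\theta_x\pm df_x$ for some target $x$, and we say that the chain *uses* $x$ there. A chain switches to or from $x$ only at a point $Q_e$ on a bisector between $x$ and another target. Such a point is outside $R(x)$.

*The tour bound.* Outside the interiors of the discs, $\omega\le2\,d\ell$ by (2). Split every chord at its midpoint. A foot interior to a disc is such a midpoint, so the rest of $\sigma'$ consists of whole half-chords.

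A half-chord of $R(x)$ has length $\sin\beta$. Along it, $f_x=0$ and $\theta_x$ changes by $\pm\beta$. Each chain uses $x$ on all of it or on none of it. By (2), the integral of $\omega$ over the half-chord is:

- at most $2\sin\beta$ if neither chain uses $x$;
- at most $\beta+\sin\beta$ if exactly one does;
- zero if both do.

Each half-chord therefore contributes at most twice its length plus $\beta-\sin\beta$. The left side of (6) is at least the length of the tour, which proves (4).

*The tree bound.* Of the two edges leaving $x_1$, let $e$ be one whose point $Q=Q_e$ comes first on $\sigma'$. Write $\rho=\rho_e$ and $\psi=\psi_e$.

Before $Q$, both chains use $x_1$ and $\omega=2\,df_{x_1}$. This part of $\sigma'$ contributes exactly $2f(\rho)$, and its length is at least $\rho-1$.

If $Q$ is interior to a half-chord, its target is not $x_1$. Neither chain uses that target just before $Q$, so $\omega\le2\,d\ell$ on the whole half-chord. Each later half-chord contributes at most $\beta+\sin\beta\le\frac{20}{9}\sin\beta$. Consequently

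$$\int_{\sigma'}\omega\le2f(\rho)+\tfrac{20}{9}\bigl(|\sigma|-\rho+1\bigr).$$

Deleting $e$ from the tour leaves a spanning tree. Subtract the term of $e$ from (6), and note that $\rho\sin\psi\ge1$ because $e$ has length at least $2$. This gives

$$\operatorname{mst}(X(\sigma))\le\tfrac{20}{9}|\sigma|+2\pi-h(\psi),\qquad h(\psi)=\tfrac{20}{9}\Bigl(\frac1{\sin\psi}-1\Bigr)+2\psi.$$

It remains to check that $h>2.38$. For $\psi\ge1.2$ this is clear. The function $h$ is convex on $(0,\pi)$, and at $\arcsin\frac45\in(0.92,0.93)$ it has value above $2.41$ and slope $-\frac1{12}$. For $\psi\le1.2$, the tangent line there gives $h(\psi)>2.41-0.28/12>2.38$. $\square$

## IV. Two-Stage Sensory Coverage with the 10/3 Path Length Bound

The next lemma applies the tour bound to a whole path, and the tree bound to the pieces between its deep chords. Each deep chord is long enough to pay for one extra constant $K$.

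**Lemma 4.** *Let $X$ consist of $n\ge2$ targets at mutual distances at least $2$. If a path of length $L$ meets all their sensing regions, then*

$$\operatorname{mst}(X)+\tfrac12\operatorname{tour}(X)\le\tfrac{10}{3}L+7.05. \tag{7}$$

**Proof:** We first reduce to an admissible arc. The left side of (7) is continuous in the target positions. A slight dilation of $X$ makes the closed discs disjoint, and the path needs only arbitrarily short detours to meet them again. So assume the discs are disjoint, and let $\gamma$ be a shortest path that meets them all, with both ends free. It exists and is polygonal, since one may minimize over a visiting order and one point in each disc.

Take the vertices of $\gamma$ to be its endpoints and changes of direction. At each vertex, $\gamma$ meets some disc that it meets at no other time, for otherwise it could be shortened near that vertex. Thus no vertex is interior to a disc, and no vertex is visited twice.

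Any self-intersection must therefore be a transversal crossing of two edges. Reversing the loop at such a crossing would give a shortest path with a vertex visited twice. Hence $\gamma$ is simple.

If a target lies on $\gamma$, its disc is met during a time interval and so contains no vertex. Move each such target off $\gamma$ by an arbitrarily small amount. By continuity again, we may assume that $\gamma$ is admissible and $X(\gamma)=X$.

Delete the interiors of the $m$ deep chords of $\gamma$. This leaves $m+1$ admissible arcs with only shallow chords. Let $L'$ be their total length. Their target sets cover $X$, and consecutive sets share the target of the deleted chord. The trees supplied by (5) therefore have a connected union, and

$$\operatorname{mst}(X)\le\tfrac{20}{9}L'+(m+1)K.$$

For a shallow chord, $\beta-\sin\beta$ is at most one ninth of its length. Applying (4) to $\gamma$ thus gives

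$$\tfrac12\operatorname{tour}(X)\le\tfrac{10}{9}L'+\sum_{\text{deep}}(\beta+\sin\beta)+\pi.$$

Since $\beta/\sin\beta$ is increasing and $\sin1.074>0.879>\frac9{11}\cdot1.074$, every deep chord has $\beta\in(1.074,\pi/2)$. The concave function $\frac{17}{3}\sin\beta-\beta$ exceeds $3.907>K$ at both ends of this interval. Every deep chord therefore satisfies

$$K+\beta+\sin\beta\le\tfrac{10}{3}\cdot2\sin\beta.$$

Adding the tree and tour estimates yields

$$\operatorname{mst}(X)+\tfrac12\operatorname{tour}(X)\le\tfrac{10}{3}\Bigl(L'+\sum_{\text{deep}}2\sin\beta\Bigr)+K+\pi=\tfrac{10}{3}|\gamma|+K+\pi.$$

Finally, $|\gamma|\le L$ and $K+\pi<7.05$. $\square$

**Proposition 5.** *Let $n\ge3$ targets lie in an obstacle free plane at mutual distances at least $2r$. In $O(n^3)$ arithmetic operations, the two-stage algorithm computes a sensory coverage path with*

$$l_{alg}\le\tfrac{10}{3}\,l_{opt}+0.4r\le\tfrac{10}{3}\bigl(1+\delta(n)\bigr)\,l_{opt},\qquad\delta(n)=\frac{2}{15(n-2)}. \tag{8}$$

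**Proof:** Let $r=1$, let $X$ be the target set, and write $l=l_{opt}$.

Shortcut a shortest closed tour of $X$ to the targets of wrong degree. Its alternate edges form two perfect matchings, so the matching in stage 1 has length at most $\frac12\operatorname{tour}(X)$. The stage 1 path through the targets therefore has length $H\le\operatorname{mst}(X)+\frac12\operatorname{tour}(X)$.

An optimal coverage path starts at the center of $R(T_1)$. It still meets every region after its first unit of length is removed. Lemma 4 with $L=l-1$ gives

$$H\le\tfrac{10}{3}(l-1)+7.05<\tfrac{10}{3}(l+1)+0.39.$$

Shrink the stage 1 path toward $T_1$ by the factor $l/(l+1)$. Every target is within distance $l+1$ of $T_1$, so each vertex moves by at most $1$. The shrunken path is thus feasible for stage 2, and its length is less than $\frac{10}{3}l+0.39$. Adding the tolerance $0.01$ proves the first inequality in (8).

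Since $\operatorname{mst}(X)\ge2(n-1)$ and $\operatorname{tour}(X)\ge2n$, Lemma 4 also gives $3n-2\le\frac{10}{3}(l-1)+7.05$. Hence $\frac{10}{3}l>3(n-2)$, which proves the second inequality.

Stage 1 takes $O(n^3)$ operations, dominated by the minimum perfect matching [11]. For stage 2, number the targets in visiting order and put $d_i=\|T_{i+1}-T_i\|$. We minimize $\sum t_i$ subject to $S_1=T_1$, $S_i\in R(T_i)$ and $\|S_{i+1}-S_i\|\le t_i\le d_i+4$.

This program has a self-concordant barrier with parameter $O(n)$, and its objective varies by at most $6n$. The point $S_i=T_i$, $t_i=d_i+3$ is well centered: the feasible set contains its own reflection in this point, shrunk by a factor of five. The path-following method of [12] therefore reaches accuracy $0.01$ in $O(\sqrt n\log n)$ Newton steps. Each step solves a banded linear system in $O(n)$ operations. $\square$

**Remark:** The explicit factor derived in [5] is $\frac{10}{3}\cdot\frac{n-1}{n-4+\kappa}$, with $\kappa\approx2.43$. The factor in (8) is smaller for every $n\ge3$, so that form of the bound follows as well. $\circ$

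## V. Conclusion

For non-overlapping circular sensing regions in an obstacle free plane, the two-stage algorithm returns a path of length at most $\frac{10}{3}l_{opt}+0.4r$. The proof rests on the cancellation of turning between two chains of targets, together with a cut at each deep chord. It does not show that $10/3$ is tight, and the exact worst case ratio of the algorithm is left open.

## Appendix: A Target Arrangement with Ratio Above Two

The following is Molnár's alternating triangle packing [6], with a rounded spacing. Let $r=1$ and $p=2.99$. For $j=0,\dots,m-1$, place three targets at

$$\bigl(pj\pm1,\ (-1)^{j+1}\bigr)\qquad\text{and}\qquad\bigl(pj,\ (-1)^j(\sqrt3-1)\bigr).$$

Each triple is an equilateral triangle of side $2$. In consecutive triangles, base vertices differ by $2$ vertically and apexes differ by $p$ horizontally. An apex has squared distance at least $1.99^2+(2-\sqrt3)^2>4$ from a base vertex of a neighboring triangle. All remaining pairs differ by at least $3.98$ horizontally. The sensing regions therefore do not overlap.

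Let $T_1$ and $T_n$ be the leftmost and rightmost targets, where $n=3m$. Every region meets the horizontal axis, so $l_{opt}\le p(m-1)+3$. Any path through all the targets has length at least $2(3m-1)$. Hence

$$\liminf_{m\to\infty}\frac{l_{TSP}}{l_{opt}}\ge\frac{6}{2.99}>2.006.$$

The intermediate estimate $l_{TSP}/l_{opt}\le2(n-1)/(n-4+\kappa)$ of [5] thus fails for large $n$, although the path length bound deduced from it is true.
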